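\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{When Do Linear Layers Change a ReLU Interpolant?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear layers placed in front of a two-layer ReLU network leave its function class
unchanged, but can alter which interpolant has the smallest sum of squared weights.
Ongie and Willett observed that they have no effect, whatever the labels, when the
training features are collinear. We determine all feature sets with this property.
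There is exactly one further family: the vertex sets of simplices with no obtuse
dihedral angle. Every other finite feature set admits an open set of labels on which
no minimum-cost two-layer interpolant has aligned units, while one added linear layer
makes every minimum-cost interpolant exactly aligned. We also show that, for almost
every dataset in dimension at least two, an aligned two-layer minimizer must be a
monotone, convex-then-concave ridge function. One linear layer removes this
restriction. For $n$ Gaussian features, depth becomes irrelevant at the sharp
threshold $d=4n^2\log n$ in the dimension.
\end{abstract}

\section{Introduction}

Weight decay selects among the many networks that fit a training set, and a basic task
of the theory is to say how this selection depends on the architecture. \citet{ow}
proposed a model in which depth can be examined on its own: a ReLU layer preceded by
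$L-1$ linear layers. The same functions are available for every $L$. Only their
\emph{representation cost} $R_L$, the smallest weight decay penalty at which they can
be computed, varies. Ongie and Willett showed that larger $L$ rewards aligned ReLU
units. They also found one situation in which the reward has no consequences: if the
features lie on a line, the minimum-cost interpolants are the same at every depth.

This invites the converse question:
\textbf{On which training features do linear layers change the interpolant at all?}
A different cost need not have a different minimizer. The two-layer solution may be
aligned already, and if it is not, the reward may be too small to dislodge it.
Comparing particular networks cannot settle the matter, which concerns the global
minimizers of a nonconvex problem.

In this paper we answer the question for every finite feature set
(Theorem~\ref{thm:main}). Depth is irrelevant for all labels exactly when the features
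are collinear or form a non-obtuse simplex. In every other case the first added layer
already matters. On an open set of labels, it turns a problem with \emph{no} aligned
solution into one with \emph{only} aligned solutions.

We then consider typical labels. Outside a null set of datasets, the only aligned
functions that a two-layer network selects are sigmoids (Theorem~\ref{thm:generic}).
In contrast, there are open sets of features on which a three-layer network aligns its
units for all labels (Proposition~\ref{prop:line}). Exact alignment that survives
perturbation of the data is therefore, sigmoids apart, a product of the linear layers.

\subsection{Related work}

Corollary 4.2 of \citet{ow} is the collinear case of our classification. Their
Proposition 5.2 compares two prescribed interpolants of data on two rays.
\citet{pow} treat global minimizers in the same architecture, and show that the
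singular values of their gradient covariance decay at a rate improving with $L$.
\citet{timor} and \citet{jacot} obtain approximate low-rank statements for deep ReLU
networks. Such bounds do not give exact alignment at depth three, nor do they show that
the shallow solution behaves differently.

Exact two-layer solutions are known for univariate data \citep{savarese}, for rank-one
or whitened data \citep{ergen}, and for denoisers on certain rays and simplices
\citep{zeno}. The convex duality we use at depth two is standard \citep{bach,ergen}.
\citet{ardeshir} prove, for a cost with a free affine part, that minimizers on the
parity dataset are not ridge functions. Theorem~\ref{thm:generic} gives an obstruction
to ridge minimizers on almost every dataset.

The closest precedent for our geometric condition is due to \citet{chistikov}. For
bias-free two-layer networks and $d$ features labelled by one teacher neuron, they give
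a criterion for the minimizers to have rank one and show that both outcomes occur. They
note that rank one follows if the inverse Gram matrix has nonpositive off-diagonal
entries. Proposition~\ref{prop:simplex} is an analogue with biases and arbitrary
labels. Its proof combines two classical ideas: the correspondence between non-obtuse
simplices and graph Laplacians \citep{fiedler}, and the fact that truncation lowers
Dirichlet energy \citep{beurling}. \emph{Our main contribution is the converse, together
with exact alignment at depth three.} Finally, \citet{frei} show that a dimension of
order $n^2\log n$ suffices for leaky ReLU classifiers on Gaussian features to have
linear decision boundaries. The same scale appears here as a sharp threshold.

\subsection{Notation}

The features $x_1,\dots,x_n\in\R^d$, $n\ge2$, are distinct and form the rows of $X$.
We put $\Sc=\operatorname{span}\{x_i-x_j\}$ and $f(X)=(f(x_i))_i$. We write
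$y\equiv y'$ if $y-y'$ is a constant vector, and $\delta_i$ for the standard basis of
$\R^n$. Vector norms without a subscript are Euclidean. A matrix $W$ has singular
values $\sigma_1\ge\sigma_2\ge\cdots$, and $\|W\|_{S^q}=(\sum_j\sigma_j^q)^{1/q}$.
The cases $q=2$ and $q=1$ are written $\|W\|_F$ and $\|W\|_*$. A vector $v$ is
\emph{separating} if $\Delta(v):=\min_{i\ne j}|v^\T(x_i-x_j)|>0$.

\section{Definitions}

Following \citet{ow}, for $L\ge2$ and arbitrary finite widths let
\[
h_\theta(x)=a^\T[W_{L-1}\cdots W_1x+b]_++c,\qquad
C_L(\theta)=\frac1L\Big(\|a\|^2+\sum_{l=1}^{L-1}\|W_l\|_F^2\Big),
\]
where $[t]_+=\max(t,0)$. The cost $R_L(f)$ is the infimum of $C_L(\theta)$ over
$h_\theta=f$. We denote by $\M_L(y)$ the set of functions computed by minimizers of
$C_L$ subject to $h_\theta(X)=y$. Constant labels give the constant function at every
depth, so we assume that $y$ is nonconstant.

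Put $q=2/(L-1)$. The least value of $C_L$ over factorizations $W=W_{L-1}\cdots W_1$ and
rescalings $(a,W,b)\mapsto(a/\tau,\tau W,\tau b)$, $\tau>0$, is
$(\|a\|\,\|W\|_{S^q})^{2/L}$ \citep[proofs of Lemmas 3.2 and 3.4]{ow}. Hence $\M_L(y)$
consists of the functions computed by solutions of
\begin{equation}\label{eq:opt}
\min\ \|a\|\,\|W\|_{S^q}\quad\text{s.t.}\quad a^\T[Wx_i+b]_++c=y_i\quad(1\le i\le n).
\end{equation}
From now on a \emph{network} is a tuple $(a,W,b,c)$, and its \emph{rank} is that of $W$.
A function is \emph{aligned} if it has the form $\psi(u^\T x)$. On networks of rank one
the objective in \eqref{eq:opt} does not depend on $L$. Let $\A(y)$ be the set of
functions computed by the cheapest interpolating networks of rank one.

Suppose the features are affinely independent. Let $\ell_i\in\Sc$ be the gradient of
the $i$th barycentric coordinate, and put $\Lambda_{ij}=\ell_i^\T\ell_j$. The features
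form a \emph{non-obtuse simplex} if $\Lambda_{ij}\le0$ for all $i\ne j$. Since the
$\ell_i$ are inward facet normals, this says that no dihedral angle exceeds $\pi/2$.

\section{Simplifying the Interpolation Problem}\label{sec:simplify}

We first express alignment in terms of two functions of the labels. The proofs for this
section are in Appendix~\ref{app:simplify}.

An \emph{atom} is a \emph{lower clip} $g(x)=\max(w^\T x,s)$ or an \emph{upper clip}
$g(x)=\min(w^\T x,s)$, with \emph{slope} $w$ of unit norm and \emph{threshold}
$s\in[\min_iw^\T x_i,\max_iw^\T x_i]$. Atoms form a compact set, closed under negation.
An atom is \emph{affine} if $g(X)=Xw$. Up to a constant, a unit
$a_k[w_k^\T x+b_k]_+$ with $a_kw_k\ne0$ agrees on the features with
$|a_k|\,\|w_k\|$ times an atom of slope $\operatorname{sign}(a_k)w_k/\|w_k\|$. Here a
threshold outside the allowed interval is moved to the nearer endpoint.

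A \emph{representation} of $y$ is a finite sum $\sum_kc_kg_k(X)\equiv y$ with atoms
$g_k$ and $c_k>0$. Its \emph{weight} is $\sum_kc_k$. It is \emph{aligned} if all its
slopes lie on one line through the origin. Let $N(y)$ be the least weight of a
representation, and $J(y)$ the least weight of an aligned one.

\begin{lemma}\label{lem:basic}
\textup{(i)} Both minima are attained. The function $N$ is a norm modulo constants, and
$J$ is finite and lower semicontinuous. They are the minima of $\|a\|\,\|W\|_F$ over all
interpolating networks and over those of rank one, respectively.

\textup{(ii)} $\M_2(y)$ contains an aligned function if and only if $J(y)=N(y)$.

\textup{(iii)} If, at some depth $L\ge2$, every interpolating network with
$\|a\|\,\|W\|_{S^q}\le J(y)$ has rank one, then $\M_{L'}(y)=\A(y)$ for all $L'\ge L$.
\end{lemma}

A \emph{dual vector} is an $\alpha\in\R^n$ with $\sum_i\alpha_i=0$. Write
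$\ip{\alpha}{g}=\alpha^\T g(X)$. The norm dual to $N$ is
$\|\alpha\|_\circ=\max_g\ip{\alpha}{g}$, and an atom attaining this maximum is
\emph{tight} for $\alpha$. Affine atoms show that $\|\alpha\|_\circ\ge\|X^\T\alpha\|$.
We often use complementary slackness: if $\|\alpha\|_\circ=1$, every representation of
$y$ has weight at least $\alpha^\T y$, with equality exactly when all its atoms are tight.

To apply Lemma~\ref{lem:basic}(iii), we project a network onto one direction and then
repair the fit.

\begin{lemma}\label{lem:flatten}
Let $v$ be a separating unit vector and $P=I-vv^\T$. Every interpolating network with
$\|a\|=1$ satisfies
\[
J(y)\le\|Wv\|+\kappa(v)\,\|WP\|_{\mathrm{op}},\qquad
\kappa(v):=\frac{4n\max_i\|P(x_i-x_1)\|}{\Delta(v)}.
\]
\end{lemma}

At depth three this estimate is useful only when $\kappa(v)<1$. For general features we
need a finer one, valid near the labels of certain atoms.

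\begin{definition}
Let $u$ be a separating unit vector, and number the features so that $t_i=u^\T x_i$
increases. For $1\le m<n$, the atom $g_0=\max(u^\T x,t_m)$ is \emph{rigid} if
$N(g_0(X))=1$ and the following holds. If a probability measure $\mu$ on atoms has all
its slopes on one line through the origin and $\int g(X)\,d\mu\equiv g_0(X)$, then every
$g$ in its support has slope $u$ and satisfies $g(X)\equiv g_0(X)$.
\end{definition}

\begin{proposition}\label{prop:rigid}
If $g_0$ is rigid, then $g_0(X)$ has a neighborhood in which $\M_L(y)=\A(y)$ for all
$L\ge3$.
\end{proposition}

Projection lowers the nuclear norm to first order in the discarded part of $W$. Near a
rigid atom, the errors it creates cancel to first order, so the repair costs less than
the projection saves.

\section{Dependence of Minimal $R_L$ Interpolants on Depth}\label{sec:main}

Our main result is the following dichotomy. The proofs for this section are in
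Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n\in\R^d$ be distinct.
\begin{enumerate}
\item[\textup{(a)}] If they are collinear or form a non-obtuse simplex, then
$\M_L(y)=\A(y)$ for all labels $y$ and all $L\ge2$.
\item[\textup{(b)}] Otherwise, there is a nonempty open set of labels $y$ for which
$\M_2(y)$ contains no aligned function, while $\M_L(y)=\A(y)$ for all $L\ge3$.
\end{enumerate}
\end{theorem}

No general position assumption is made. Case (b) includes every non-collinear set of
more than $d+1$ points. Its smallest instance is an obtuse triangle.

\subsection{Features on which depth has no effect}

The collinear case of (a) is Corollary 4.2 of \citet{ow}. On a non-obtuse simplex, depth
is irrelevant for a different reason: the nonlinearity is never worth using.

\begin{proposition}\label{prop:simplex}
Let the features form a non-obtuse simplex. If a dual vector $\beta$ has
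$\|X^\T\beta\|=1$, then $\|\beta\|_\circ=1$, and every tight atom is affine with slope
$X^\T\beta$. Consequently $\M_L(y)=\A(y)$ for all $y$ and $L\ge2$, and every minimizer
is affine on the convex hull of the features.
\end{proposition}

\subsection{All other features}

In the remaining cases we find labels at which the two-layer solution acquires a small
unit pointing in a new direction.

\begin{proposition}\label{prop:branch}
If the features are not collinear and do not form a non-obtuse simplex, then there is a
rigid atom $g_0$ such that $J(y)>N(y)$ for some labels $y$ arbitrarily close to $g_0(X)$.
\end{proposition}

The set $\{J>N\}$ is open by Lemma~\ref{lem:basic}(i). Intersecting it with the
neighborhood in Proposition~\ref{prop:rigid}, and using Lemma~\ref{lem:basic}(ii), gives
Theorem~\ref{thm:main}(b).

\subsection{Generic datasets}

Theorem~\ref{thm:main} allows the labels to be chosen. We now ask what happens for
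typical ones. Call $f=\psi(u^\T x)$ a \emph{sigmoid} if $\psi$ is nondecreasing, convex
to the left of some point, and concave to the right of it.

\begin{theorem}\label{thm:generic}
Let $d\ge2$. For all datasets $(X,y)\in\R^{n\times d}\times\R^n$ outside a set of
Lebesgue measure zero, every aligned function in $\M_2(y)$ is a sigmoid.
\end{theorem}

The exception cannot be dropped, however large $n$ is. Label a regular simplex with
$d+1$ vertices by $u^\T x$. Add points lying successively further along $u$, and label
them so that the secant slopes, starting from the top vertex, lie in $(0,1)$ and
strictly decrease. The labels are then a positive combination of upper clips of slope
$u$ that are affine on the simplex. These are tight for the dual vector of
Proposition~\ref{prop:simplex}, extended by zero, so every optimal representation is
aligned. After scaling the labels and adjusting $u$, the same argument applies to all
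nearby datasets.

At large depth there is no restriction on the profile $\psi$. The following is an exact
form of the low-rank tendency described by \citet{pow}.

\begin{proposition}\label{prop:deep}
If the labels are distinct, then $\M_L(y)=\A(y)$ for all sufficiently large $L$.
\end{proposition}

Thus, for $d\ge2$ and almost every dataset whose labels are not sorted by any linear
functional, $\M_2(y)$ and $\M_L(y)$ are disjoint for large $L$. Linear functionals induce
at most $n^{2d}$ orderings, one for each chamber of an arrangement of at most
$\binom n2$ hyperplanes. So if $X$ has a density, and the labels are i.i.d.\ with a
density and independent of $X$, this conclusion holds with probability at least
$1-n^{2d}/n!$.

\section{Examples Illustrating the Dichotomy}\label{sec:examples}

We examine how robust each of the two exceptional families is. The proofs are in
Appendix~\ref{app:examples}.

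\subsection{Features near a line}

On collinear features all depths give aligned solutions. Under perturbation, alignment
persists at depth three and is typically lost at depth two.

\begin{proposition}\label{prop:line}
Let $d\ge2$. Every collinear feature matrix $X^0$ has a neighborhood $U$ such that
$\M_L(y)=\A(y)$ for all $X\in U$, all $y$ and all $L\ge3$. For almost every
$(X,y)\in U\times\R^n$ whose labels are not monotone in the order of $X^0$, the set
$\M_2(y)$ contains no aligned function.
\end{proposition}

For almost every such $X$, the conclusion of Theorem~\ref{thm:main}(b) therefore holds
for at least a fraction $1-2/n!$ of Gaussian label vectors.

\subsection{Gaussian features}

Gaussian features have nearly equal pairwise distances once $d\gg\log n$, and are
affinely independent once $d\ge n-1$. Depth continues to matter far beyond both scales.

\begin{proposition}\label{prop:gauss}
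Let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\R^d$, and fix
$\eta>0$. With probability tending to one as $n\to\infty$, case \textup{(a)} of
Theorem~\ref{thm:main} holds if $d\ge(4+\eta)n^2\log n$, and case \textup{(b)} holds if
$2\le d\le(4-\eta)n^2\log n$.
\end{proposition}

\section{Discussion}

Linear layers leave all interpolation problems on a feature set unchanged in only two
situations. Either the features are one-dimensional, or the ReLU network always reduces
to linear regression on their convex hull. On any other feature set, a single linear
layer can produce exact alignment where two layers give none.

These results concern global minimizers, with unpenalized biases and no skip
connection. They do not describe what gradient methods find, and
Theorem~\ref{thm:main}(b) gives no general lower bound on the size of its open set. It
would be interesting to extend Theorem~\ref{thm:generic} from lines to subspaces of
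higher dimension.

\appendix

\section{Proofs of Results in Section~\ref{sec:simplify}}\label{app:simplify}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $v$ be a separating unit vector and $\Delta=\Delta(v)$. Evaluated at
$t=v^\T(x-x_i)$, the hat function $([t+\Delta]_+-2[t]_++[t-\Delta]_+)/\Delta$ equals one
at $x_i$ and zero at the other features. Therefore
\begin{equation}\label{eq:repair}
\text{every $r\in\R^n$ has a representation with slopes $\pm v$ and weight at most
$4\|r\|_1/\Delta(v)$.}
\end{equation}

(i) By \eqref{eq:repair}, $N$ and $J$ are finite. Modulo constants, $N$ is the gauge of
a compact symmetric convex set, so it is a norm. By Carath\'eodory's theorem, any
representation can be reduced to at most $n$ of its atoms without changing its weight.
Compactness now gives attainment and lower semicontinuity. The statement about networks
follows from $\sum_k|a_k|\,\|w_k\|\le\|a\|\,\|W\|_F$, which is an equality after
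rescaling the units. In particular, a network minimizing $\|a\|\,\|W\|_F$ has $|a_k|$
proportional to $\|w_k\|$, and its nonzero units give an optimal representation.

(ii) Suppose a minimizing network computes $\psi(u^\T x)$ with $\|u\|=1$. Replacing $W$
by $Wuu^\T$ preserves the function, and strictly lowers $\|W\|_F$ unless $W=Wuu^\T$. So
$W=Wuu^\T$ and $J(y)=N(y)$. The converse is immediate.

(iii) The objective in \eqref{eq:opt} is nondecreasing in $L$, and its minimum over
networks of rank one is $J(y)$ for every $L$. \qed

\subsection{Proof of Lemma~\ref{lem:flatten}}

Let $f$ be the function computed by the network, and put
$\tilde f(x)=f(x_1+vv^\T(x-x_1))$. Then $\tilde f(X)$ has a representation with slopes
$\pm v$ and weight $\sum_k|a_k|\,|w_k^\T v|\le\|Wv\|$. Moreover
$|y_i-\tilde f(x_i)|\le\|WP(x_i-x_1)\|$. Apply \eqref{eq:repair} to $y-\tilde f(X)$. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}

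Suppose the claim fails. By Lemma~\ref{lem:basic}(iii), there is a sequence of labels
$y\to g_0(X)$ and of interpolating networks with $\|a\|=1$, $\sigma_2>0$ and
$\|W\|_*\le J(y)$. We suppress the sequence index. Changing signs of rows preserves
singular values, so we may write the units, up to constants, as
$a_k\max(w_k^\T x,b_k)$ or $a_k\min(w_k^\T x,b_k)$ with $a_k\ge0$. Put
$c_k=a_k\|w_k\|$.

Continuity of $N$, and \eqref{eq:repair} applied along $u$, give
\[
1-o(1)\le N(y)\le\sum_kc_k\le\|W\|_F\le\|W\|_*\le J(y)\le1+o(1).
\]
Hence $\sum_k(a_k-\|w_k\|)^2\to0$. Also $\sigma_1\to1$, since
$\|W\|_F^2\le\sigma_1\|W\|_*$. Let $v$ be a top right singular vector, and put
\[
p=Wv,\qquad E=W-pv^\T,\qquad \varepsilon=\|E\|_F>0.
\]
Denote the rows of $E$ by $e_k$. We have $E^\T p=0$ and
$\sigma_1+\varepsilon\le\|W\|_*$, so $\varepsilon\to0$.

\emph{Most units are close to $g_0$ on the features.} Along a subsequence $v$ converges,
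and the measures placing mass $c_k$ on the atom of unit $k$ converge weakly to a
probability measure $\mu$. This measure satisfies $\int g(X)\,d\mu\equiv g_0(X)$. Its
slopes lie on the line spanned by $\lim v$, because
$\sum_ka_k\|e_k\|\le\varepsilon$. By rigidity we may choose signs so that $v\to u$, and
$\mu$ is supported on
\[
Z=\{g_0\}\quad\text{if }m>1,\qquad Z=\{g_0,\ \min(u^\T x,t_n)\}\quad\text{if }m=1.
\]
So there are sets $G$ of units with $c_k>0$ whose atoms approach $Z$ uniformly, such
that $\sum_{k\notin G}c_k\to0$. It follows that
$\sum_{k\notin G}(a_k^2+\|w_k\|^2)\to0$. Uniformly over $k\in G$, we have
$p_k=(1-o(1))\|w_k\|$ and $\|e_k\|=o(\|w_k\|)$. Therefore $\|a-p\|\to0$, and
$E^\T a=E^\T(a-p)=o(\varepsilon)$. With Cauchy--Schwarz this yields
\begin{equation}\label{eq:cancel}
\sum_{k\notin G}a_k\|e_k\|=o(\varepsilon),\qquad
\bar e:=\sum_{k\in G}a_ke_k=o(\varepsilon).
\end{equation}

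\emph{Projection and repair.} For $k\in G$, let $\xi_k$ be the feature at the threshold
of the nearby member of $Z$. For $k\notin G$, let $\xi_k=x_1$. In unit $k$, replace
$w_k^\T x$ by
\[
w_k^\T x-e_k^\T(x-\xi_k)=p_kv^\T x+e_k^\T\xi_k.
\]
The new network has slopes $\pm v$ and weight $\sum_ka_k|p_k|\le\sigma_1$.

For $k\in G$, the output at $\xi_k$ is unchanged. Every other feature satisfies
$|w_k^\T x_i-b_k|\ge(\Delta(u)-o(1))\|w_k\|$, so it stays on the same side of the
threshold. If $m>1$, the units in $G$ therefore change the output at $x_i$ by
$-\bar e^\T(x_i-x_m)$ for $i>m$, and by zero for $i\le m$. If $m=1$, they change it by
$-\bar e^\T x_i$ plus a constant. The other units change it by
$O(\sum_{k\notin G}a_k\|e_k\|)$. By \eqref{eq:cancel}, the total error is
$o(\varepsilon)$ modulo constants. Since $\Delta(v)\to\Delta(u)>0$, \eqref{eq:repair}
eventually gives
\[
J(y)\le\sigma_1+o(\varepsilon)<\sigma_1+\varepsilon\le\|W\|_*,
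\]
a contradiction. \qed

\section{Proofs of Results in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:simplex} and Theorem~\ref{thm:main}(a)}

Let $z(y)=\sum_iy_i\ell_i$, the unique vector in $\Sc$ with $Xz(y)\equiv y$. The kernel
of $\Lambda$ consists of the constants. Hence
\[
\|z(y)\|^2=\sum_{i<j}(-\Lambda_{ij})(y_i-y_j)^2,
\]
and the graph of pairs with $\Lambda_{ij}<0$ is connected. Clipping is monotone and
$1$-Lipschitz, so an atom $g$ of slope $w$ has $\|z(g(X))\|\le\|z(Xw)\|\le1$. If
$\|z(g(X))\|=1$, then $w\in\Sc$ and clipping preserves the difference along every edge.
In that case $g(X)\equiv Xw$, so $g$ is affine and $z(g(X))=w$. The first assertion now
follows from $\ip{\beta}{g}=(X^\T\beta)^\T z(g(X))$.

Given $y$, choose $\beta$ with $X^\T\beta=u:=z(y)/\|z(y)\|$. One tight affine atom
represents $y$, so every optimal representation consists of affine atoms of slope $u$.
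Thus all two-layer minimizers have rank one, and Lemma~\ref{lem:basic}(iii) applies with
$L=2$.

For collinear features, project the rows of $W$ onto the direction of the line and
adjust the biases. This preserves the fit, and lowers $\|W\|_F$ unless $W$ is unchanged.
Again all two-layer minimizers have rank one. \qed

\subsection{Three lemmas on dual vectors}

\begin{lemma}\label{lem:pattern}
Let $\alpha\ne0$. Two tight lower clips with the same set $\{i:w^\T x_i\le s\}$ have the
same slope. So do two tight upper clips with the same set $\{i:w^\T x_i\ge s\}$. In
particular, the tight atoms have finitely many slopes.
\end{lemma}

\begin{proof}
Average the two pairs $(w,s)$ to obtain $(\bar w,\bar s)$. On the features, the
corresponding clip is the average of the two atoms. Hence
$\|\alpha\|_\circ\le\|\bar w\|\,\|\alpha\|_\circ$, which forces the two unit slopes to
coincide.
\end{proof}

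Let $u$ be a separating unit vector, and number the features so that $t_i=u^\T x_i$
increases. For unit vectors $w$ near $u$, consider the \emph{basic atoms}
\[
h_w=\chi\max(w^\T x,w^\T x_k)\quad\text{or}\quad h_w=\chi\min(w^\T x,w^\T x_k),
\qquad\chi=\pm1.
\]
The symbol $h$ records the sign $\chi_h$, the choice of max or min, and $k$. Put
$A_h=\{k,\dots,n-1\}$ for max and $A_h=\{1,\dots,k-1\}$ for min. With
$\phi_j=\sum_{i>j}\alpha_i$, summation by parts gives
\begin{equation}\label{eq:vh}
\ip{\alpha}{h_w}=w^\T v_h,\qquad v_h:=\chi_h\sum_{j\in A_h}\phi_j(x_{j+1}-x_j).
\end{equation}
On the features, any other atom of slope $\pm w$ is a strict convex combination of the
two basic atoms with the same slope and type and the neighboring thresholds. If it is
tight, both of these are tight.

\begin{lemma}\label{lem:local}
In this setting, let $\|\alpha\|_\circ=1$.

\textup{(i)} If $h_u$ is tight, then $v_h=u$.

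\textup{(ii)} If $X^\T\alpha=u$, then $0\le\ip{\alpha}{g}\le w^\T u$ for every atom $g$
whose slope $w$ is close enough to $u$.
\end{lemma}

\begin{proof}
If $h_u$ is tight, then $w\mapsto w^\T v_h$ has a local maximum on the sphere at $u$,
with value one. This gives (i). Thus each of the finitely many $v_h$ either equals $u$ or
has $u^\T v_h<1$, which gives the upper bound in (ii). The lower bound follows from it
and the identity
\begin{equation}\label{eq:maxmin}
\max(w^\T x,s)+\min(w^\T x,s)=w^\T x+s.\qedhere
\end{equation}
\end{proof}

Call a dual vector $\alpha$ \emph{regular} if all its tight atoms are affine and
$x\mapsto(X^\T\alpha)^\T x$ has a unique maximizer and a unique minimizer among the
features. In that case $\|\alpha\|_\circ=\|X^\T\alpha\|$, and every tight atom has slope
$X^\T\alpha/\|X^\T\alpha\|$.

\begin{lemma}\label{lem:regular}
\textup{(i)} The regular vectors form an open subset of the dual vectors.

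\textup{(ii)} Let $F$ be a set of at least two features forming a non-obtuse simplex. Let
$u$ be a unit vector that is parallel to the affine hull of $F$ and separates the points
of $F$. Then there are regular $\alpha$ with $X^\T\alpha$ arbitrarily close to $u$.
\end{lemma}

\begin{proof}
(i) Uniqueness of the extremes is an open condition. Suppose that a sequence of dual
vectors with non-affine tight atoms converges to a regular $\alpha$. By symmetry, assume
that these atoms are lower clips. The pairing is affine in the threshold between
consecutive values of $w^\T x_i$. We may therefore raise each threshold to such a value
while keeping the atom tight. At least two features then satisfy $w^\T x_i\le s$. A
subsequential limit has the same property and is tight for $\alpha$, hence affine. This
contradicts uniqueness of the minimizer.

(ii) Let $\beta$ be the dual vector supported on $F$ with $X^\T\beta=u$. By
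Proposition~\ref{prop:simplex} applied to $F$, we have $\|\beta\|_\circ=1$, and all tight
atoms have slope $u$. Among all the features, choose a maximizer $x_i$ and a minimizer
$x_j$ of $u^\T x$ with $\|x_i-x_j\|$ as large as possible. Put
$\alpha=\beta+\varepsilon(\delta_i-\delta_j)$ for small $\varepsilon>0$, so that
$X^\T\alpha=u+\varepsilon(x_i-x_j)$. Any other maximizer $x_k$ of $u^\T x$ has
$\|x_k-x_j\|\le\|x_i-x_j\|$, and hence $(x_i-x_j)^\T(x_i-x_k)>0$. So $x_i$ is the unique
maximizer of $(X^\T\alpha)^\T x$. Likewise $x_j$ is its unique minimizer.

By compactness, an atom $g$ tight for $\alpha$ has slope $w$ close to $u$.
Lemma~\ref{lem:local}(ii), applied to $F$, gives
\[
\|X^\T\alpha\|\le\ip{\alpha}{g}
\le w^\T u+\varepsilon\big(g(x_i)-g(x_j)\big)
\le w^\T u+\varepsilon w^\T(x_i-x_j)\le\|X^\T\alpha\|.
\]
Equality holds throughout. So $w=X^\T\alpha/\|X^\T\alpha\|$, and neither extreme feature
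is clipped. Thus $g$ is affine.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:branch}}

\paragraph{Step 1: a cone that meets the boundary of the regular set.}
We find an open convex cone $C$ in $\Sc$, consisting of separating vectors, such that
$\mathcal C=\{\alpha:X^\T\alpha\in C\}$ contains both regular and non-regular dual
vectors. The map $\alpha\mapsto X^\T\alpha$ is onto $\Sc$. By
Lemma~\ref{lem:regular}(i), a regular vector can therefore be perturbed so that its image
avoids any finite union of proper subspaces of $\Sc$.

Suppose first that the features are affinely dependent. Apply Lemma~\ref{lem:regular}(ii)
to any pair of them. Since $\dim\Sc\ge2$, we obtain a regular $\alpha$ such that
$X^\T\alpha$ is separating and parallel to no difference $x_i-x_j$. Let $C$ be a thin
cone around $X^\T\alpha$ with the same two properties. There is a dual vector
$\gamma\ne0$ with $X^\T\gamma=0$. For large $\tau$, we have
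$\|\alpha+\tau\gamma\|_\circ>\|X^\T\alpha\|$, so $\alpha+\tau\gamma\in\mathcal C$ is not
regular.

Suppose next that the features are affinely independent. Take a minimal subset that does
not form a non-obtuse simplex. Let $\Lambda'$ be its matrix, and choose $i\ne j$ with
$\Lambda'_{ij}>0$. Removing $x_i$ leaves a non-obtuse simplex $F$ with at least two
vertices. The orthogonal projection of $x_i$ onto the affine hull of $F$ has $j$th
barycentric coordinate $-\Lambda'_{ij}/\Lambda'_{ii}<0$. So there is a unit vector $u$,
parallel to that hull and separating $F$, with
\[
u^\T x_i<s:=\min_{x\in F}u^\T x.
\]
Take a regular $\alpha$ with $X^\T\alpha$ separating and close enough to $u$ to preserve
all strict inequalities among the $u^\T x_k$. Let $C$ consist of the vectors in $\Sc$
that order the features as $X^\T\alpha$ does.

Put $g=\max(u^\T x,s)$, and let $z\in\Sc$ satisfy $Xz\equiv g(X)$. The values of $g$ are
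nondecreasing in the chosen order, so $z\in\overline C$. The vector $z-u$ is nonzero and
orthogonal to the affine hull of $F$, so $\|z\|>1$. The dual vector $\alpha'$ with
$X^\T\alpha'=z$ therefore satisfies
\[
\|\alpha'\|_\circ\ge\ip{\alpha'}{g}=\|z\|^2>\|X^\T\alpha'\|.
\]
This strict inequality persists at nearby points of $\mathcal C$, which are thus not
regular.

\paragraph{Step 2: tight atoms at a boundary point.}
The set $\mathcal C$ is open and connected, so it contains a boundary point of the
regular set. Take a regular vector very close to that point, and a non-regular vector
$\alpha$ nearest to this regular vector. Then $\alpha\in\mathcal C$ lies on the boundary
of an open Euclidean ball of regular vectors. Rescale so that $u:=X^\T\alpha$ has unit
norm, and number the features so that $t=Xu$ is increasing. By continuity,
$\|\alpha\|_\circ=1$. Since $u$ is separating and $\alpha$ is not regular, some tight atom
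is not affine.

If $g$ is tight, the function $\beta\mapsto\ip{\beta}{g}-\|X^\T\beta\|$ is nonpositive on
the ball and vanishes at $\alpha$. Its gradient at $\alpha$ is therefore a nonnegative
multiple of the outward normal $\nu$. That is,
\begin{equation}\label{eq:ray}
g(X)\equiv t+\lambda(g)\nu,\qquad\lambda(g)\ge0,\qquad\text{for every tight }g.
\end{equation}

No atom of slope $-u$ is tight, by Lemma~\ref{lem:local}(ii). Pairing $\alpha$ with
$\max(u^\T x,t_2)$ and $\min(u^\T x,t_{n-1})$ gives $\alpha_1\le0\le\alpha_n$. Now let $g$
have slope $w$, and be either a lower clip that alters $w^\T x$ at no feature except
possibly $x_1$, or an upper clip that alters it at none except possibly $x_n$. Then
\begin{equation}\label{eq:end}
\ip{\alpha}{g}\le w^\T u,\qquad\text{so $w=u$ if $g$ is tight.}
\end{equation}
A lower clip alters only features where it takes its least value, and an upper clip only
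features where it takes its greatest. Hence \eqref{eq:end} applies whenever $g(X)$ is
strictly increasing.

\paragraph{Step 3: two atoms.}
We find a rigid atom $g_0$ of slope $u$ and an atom $g_1$, tight for a common dual vector
of norm one, such that for $0<\varepsilon<1$,
\begin{equation}\label{eq:goal}
y^\varepsilon:=(1-\varepsilon)g_0(X)+\varepsilon g_1(X)
\text{ has no representation of weight one with slopes }\pm u.
\end{equation}

\emph{Case 1: all tight atoms of slope $u$ are affine.} Let $g_0=\max(u^\T x,t_1)$. A
probability measure with $\int g(X)\,d\mu\equiv t$ is supported on tight atoms. By
\eqref{eq:ray} these have $\lambda=0$, and by \eqref{eq:end} they have slope $u$. So $g_0$
is rigid. Let $g_1$ be a non-affine tight atom. Its slope is not $u$, so
$\lambda(g_1)>0$ and $y^\varepsilon\not\equiv t$. A representation excluded by
\eqref{eq:goal} would consist of tight atoms of slope $u$, and would thus represent $t$.
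This proves \eqref{eq:goal}.

\emph{Case 2: some tight atom of slope $u$ is not affine.} Replacing $\alpha$ by
$-\alpha$ and reversing the numbering if necessary, we may assume that it is a lower
clip. Raising its threshold gives a tight atom $g_0=\max(u^\T x,t_m)$ with $1<m<n$. Scale
$\nu$ so that $\lambda(g_0)=1$. Then $\nu\equiv([t_m-t_i]_+)_i$. We claim that
\begin{equation}\label{eq:lam}
\text{every tight atom with $\lambda\le1$ has slope $u$.}
\end{equation}
If $\lambda<1$, its values are strictly increasing and \eqref{eq:end} applies. If
$\lambda=1$ and it is an upper clip, its greatest value occurs only at $x_n$, and
\eqref{eq:end} applies again. If $\lambda=1$ and it is a lower clip, then
$\{i:w^\T x_i\le s\}=\{1,\dots,m\}$, and Lemma~\ref{lem:pattern} applies.

To see that $g_0$ is rigid, take $\mu$ as in the definition. It is supported on tight
atoms, and $\int\lambda\,d\mu=1$. By \eqref{eq:lam}, one atom in its support has slope
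$u$. All its slopes are then $\pm u$, and hence $u$. Atoms of slope $u$ have
nondecreasing values, so $\lambda\le1$ on the support. Thus $\lambda=1$ there, as required.

Next, $x_2-x_1$ is not parallel to $u$. For affinely dependent features this holds by the
choice of $C$. For affinely independent features it holds because
Lemma~\ref{lem:local}(i) gives $u=\sum_{j\ge m}\phi_j(x_{j+1}-x_j)$, which does not
involve $x_1$. Consider
\[
\alpha^\tau=\alpha+\tau\,\frac{\delta_1-\delta_2}{t_2-t_1}\quad(0\le\tau\le1),
\qquad \rho(w)=\frac{w^\T(x_2-x_1)}{t_2-t_1}.
\]
We have $\ip{\alpha^\tau}{g_0}=1$ for all $\tau$, and $\rho(u)=1$. By
Lemma~\ref{lem:local}(ii), atoms $g$ of slope $w$ near $u$ satisfy
\begin{equation}\label{eq:near}
-\tau\rho(w)\le\ip{\alpha^\tau}{g}\le1.
\end{equation}
By Lemma~\ref{lem:local}(i) and \eqref{eq:maxmin}, the atom $-\min(w^\T x,w^\T x_m)$ pairs
to zero with $\alpha$. It therefore pairs to $\rho(w)$ with $\alpha^1$. As $x_2-x_1$ is
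not parallel to $u$, we have $\rho(w)>1$ for some unit $w$ near $u$. So
$\|\alpha^1\|_\circ>1$.

Let $\tau_*<1$ be the largest $\tau$ with $\|\alpha^\tau\|_\circ=1$. Let $g_1$ be a limit
of atoms tight for $\alpha^\tau$ as $\tau\downarrow\tau_*$. These atoms satisfy
$\ip{\alpha^\tau}{g}>1\ge\ip{\alpha}{g}$, so $g(x_1)>g(x_2)$. By \eqref{eq:near} and
$\tau_*<1$, their slopes stay away from $\pm u$. Thus $g_0$ and $g_1$ are tight for
$\alpha^{\tau_*}$, the slope of $g_1$ is not $\pm u$, and $g_1(x_1)\ge g_1(x_2)$.

If $g_1(x_1)=g_1(x_2)$, then $g_1$ is tight for $\alpha$ with $\lambda(g_1)=1$,
contradicting \eqref{eq:lam}. So the inequality is strict, and $\ip{\alpha^1}{g_1}>1$.
Consequently $(\alpha^1)^\T y^\varepsilon>1$. By \eqref{eq:near}, every atom of slope
$\pm u$ pairs to at most one with $\alpha^1$. This proves \eqref{eq:goal}.

\paragraph{Step 4: conclusion.}
By complementary slackness, $N(y^\varepsilon)=1$. Suppose that $J(y^\varepsilon)=1$ along
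a sequence $\varepsilon\to0$. The corresponding aligned representations use only atoms
that are tight for the common dual vector. By Lemma~\ref{lem:pattern}, infinitely many of
them use the same line. By \eqref{eq:goal}, that line is not $\R u$. Passing to the limit
represents $g_0(X)$ with weight one along this line, contradicting rigidity. Hence
$J(y^\varepsilon)>N(y^\varepsilon)$ for all small $\varepsilon>0$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

Discard the null set on which two features or two labels coincide. Let
$f=\psi(u^\T x)\in\M_2(y)$ with $\|u\|=1$. Since the labels are distinct, $u$ is
separating. After renumbering, write $x_i=t_iu+z_i$ with $t_1<\dots<t_n$ and
$z_i\perp u$. As in the proof of Lemma~\ref{lem:basic}(ii), a minimizing network for $f$
has slopes $\pm u$. Choose $\alpha$ with $\|\alpha\|_\circ=1$ and $\alpha^\T y=N(y)$. The
atoms of the network are tight, and on the features each is a convex combination of tight
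basic atoms $h_u$.

For a basic atom define $\omega^h\in\R^{n-1}$ by $\omega^h_j=\chi_h\phi_j$ for $j\in A_h$,
and $\omega^h_j=0$ otherwise. If $h_u$ is tight, Lemma~\ref{lem:local}(i) and
\eqref{eq:vh} give
\begin{equation}\label{eq:kkt}
\sum_j\omega^h_j(t_{j+1}-t_j)=1,\qquad\sum_j\omega^h_j(z_{j+1}-z_j)=0.
\end{equation}

Suppose that all tight basic atoms have the same vector $\omega^h$. Choose $j$ with
$\omega^h_j\ne0$. All of them then have the same sign and satisfy $j\in A_h$. So all
units of the network have the same slope, and none is clipped where
$t_j\le u^\T x\le t_{j+1}$. Measured along that common slope, the thresholds of the lower
clips precede those of the upper clips. Hence $f$ is a sigmoid.

Otherwise, two tight basic atoms have different vectors $\omega^h$ and $\omega^{h'}$. By
the first equation in \eqref{eq:kkt}, these are linearly independent. We show that such
datasets form a null set by counting the dimension of the tuples $(u,t,\alpha,y,z)$.

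The pair $(u,t)$ ranges over a set of dimension $(d-1)+n$. The values of the basic atoms
on the features depend only on $t$. Let $Q_t$ be the polytope of dual vectors that pair
to at most one with every basic atom. Then $\alpha\in Q_t$. Modulo constants, $y$ is a
nonnegative combination of tight basic atoms, so it lies in the normal cone of $Q_t$ at
$\alpha$, taken in $\R^n$. For fixed $t$, the pair $(\alpha,y)$ thus lies in a finite union
of products of a face with its normal cone, each of dimension $n$. Finally, the second
equation in \eqref{eq:kkt}, for $h$ and $h'$, confines $z\in(u^\perp)^n$ to a subspace of
dimension $(n-2)(d-1)$.

All these conditions are semialgebraic. We use two standard facts \citep{bcr}. If a
semialgebraic set has a projection of dimension at most $k$ with fibers of dimension at
most $k'$, then its dimension is at most $k+k'$. Also, polynomial maps do not increase the
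dimension of semialgebraic sets. The resulting datasets $(X,y)$ therefore lie in a
semialgebraic set of dimension at most
\[
(d-1)+n+n+(n-2)(d-1)=n(d+1)-(d-1)<n(d+1).
\]
Taking the union over the finitely many numberings and pairs $h,h'$ completes the
proof. \qed

\subsection{Proof of Proposition~\ref{prop:deep}}

Put $J=J(y)$, $\gamma=\min_{i\ne j}|y_i-y_j|$ and $D=\max_{i,j}\|x_i-x_j\|$. Let $L\ge3$,
and take an interpolating network with $\|a\|=1$ and $\|W\|_{S^q}\le J$. Then
$\sigma_1\le J$ and $\sigma_2\le2^{-1/q}J$. For a top right singular vector $v$ and
$i\ne j$,
\[
\gamma\le\|W(x_i-x_j)\|\le J|v^\T(x_i-x_j)|+2^{-1/q}JD.
\]
For large $L$, it follows that $\Delta(v)\ge\gamma/(2J)$ and $\kappa(v)\le8nDJ/\gamma$.
Since $q\le1$, Bernoulli's inequality and Lemma~\ref{lem:flatten} give
\[
\sigma_1+\sigma_2/q\le\sigma_1(1+\sigma_2/\sigma_1)^{1/q}
\le\|W\|_{S^q}\le J\le\sigma_1+\kappa(v)\sigma_2.
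\]
Once $1/q>8nDJ/\gamma$, this forces $\sigma_2=0$. Apply Lemma~\ref{lem:basic}(iii). \qed

\section{Proofs of Results in Section~\ref{sec:examples}}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:line}}

Let $u$ be a unit vector along the line containing $X^0$. As a function of $(X,v)$, the
quantity $\kappa(v)$ is continuous near $(X^0,u)$ and vanishes at that point. For $X$ near
$X^0$, take an interpolating network with $\|a\|=1$ and $\|W\|_*\le J(y)$. Let $v$ be a
top right singular vector with $u^\T v\ge0$. Lemma~\ref{lem:flatten}, applied along $u$,
gives
\[
\sigma_1+\sigma_2\le J(y)\le\|Wu\|+\kappa(u)\sigma_1
\le\sigma_1u^\T v+\sigma_2+\kappa(u)\sigma_1.
\]
Hence $u^\T v\ge1-\kappa(u)$. We can therefore choose $U$, independently of $y$, so that
$v$ orders the features as $u$ orders $X^0$, and $\kappa(v)<1$. Applying the lemma along
$v$ now gives $\sigma_1+\sigma_2\le\sigma_1+\kappa(v)\sigma_2$, so $\sigma_2=0$.
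Lemma~\ref{lem:basic}(iii) proves the first assertion.

An aligned function in $\M_2(y)$ is computed by a rank-one network of cost $J(y)$. By the
preceding paragraph, its direction orders the features as the line does, up to reversal.
For almost every dataset the function is a sigmoid, by Theorem~\ref{thm:generic}. The
labels are then monotone in that order. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

All estimates below hold with probability tending to one. First let $d\ge n^2$. The
singular values of $X$ lie within $\sqrt n+s$ of $\sqrt d$ with probability at least
$1-2e^{-s^2/2}$ \citep{ds}. So $XX^\T=d(I+E)$ with $\|E\|_{\mathrm{op}}=O(\sqrt{n/d})$.

Let $H$ be the orthogonal projector onto the vectors with sum zero. Since $z(y)=(HX)^+y$,
where $+$ denotes the pseudoinverse, we have $\Lambda=(HXX^\T H)^+$. A Neumann series on
the range of $H$ gives $d\Lambda=H-HEH+O(n/d)$ in operator norm. Using
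$\|H\delta_i-\delta_i\|=n^{-1/2}$ and $n/d\le d^{-1/2}$, we obtain, uniformly over
$i\ne j$,
\[
d\Lambda_{ij}=-\frac1n-\frac{x_i^\T x_j}{d}+O(d^{-1/2}).
\]

We have $\|x_i\|^2=(1+o(1))d$ uniformly in $i$. By rotation invariance, the $\binom n2$
cosines between features are pairwise independent. Each has density proportional to
$(1-s^2)^{(d-3)/2}$. For fixed $c>0$, each therefore lies below $-c\sqrt{(\log n)/d}$ with
probability $n^{-c^2/2+o(1)}$. A union bound for $c>2$ and Chebyshev's inequality for
$c<2$ yield
\[
d\max_{i\ne j}\Lambda_{ij}=-\frac1n+(2+o(1))\sqrt{\frac{\log n}{d}}.
\]
This is negative for $d\ge(4+\eta)n^2\log n$, and positive for
$n^2\le d\le(4-\eta)n^2\log n$.

If $n-1\le d<n^2$, apply this conclusion to the first $\lfloor\sqrt d\rfloor$ features.
They do not form a non-obtuse simplex, and hence neither does the full set. Indeed,
deleting vertex $i$ replaces $\Lambda_{jk}$ by
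$\Lambda_{jk}-\Lambda_{ji}\Lambda_{ik}/\Lambda_{ii}$, so faces of a non-obtuse simplex are
non-obtuse. Finally, if $2\le d<n-1$, the features are affinely dependent and almost
surely not collinear. \qed

\end{document}
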